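\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}

\title{\LARGE \bf A First-Contact Proof of the Corrected Safety Theorem\\
for Extent-Compatible Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot is safe only if its whole body stays in the safe set. The main theorem of Srinivasan, Abate, Nilsson, and Coogan asserts that extent-compatible control barrier functions provide this guarantee. We give a short proof from the extreme value theorem and the first-derivative test, with no comparison lemma and no continuity requirement on the controller. The proof assumes that the unsafe points covered by the body over a finite horizon, if there are any, lie in a compact subset of the domain. Some correction of this kind is unavoidable: the printed hypotheses are inconsistent, and after their natural repair the theorem has a counterexample. Our assumption is also necessary for safety, so it excludes no case in which the conclusion is true. Under the same assumption, safety follows for the sum-of-squares controller and, when its constants are Lipschitz constants, for the sampling based controller.
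\end{abstract}

\section{Introduction}
\label{sec:intro}
Safety of a control system is usually expressed as invariance: a state that starts in a prescribed set must stay there. Control barrier functions (CBFs) \cite{ames} turn this requirement into an inequality on the input. A vehicle, however, occupies a region, and part of that region can be unsafe while the state is safe.

Srinivasan, Abate, Nilsson, and Coogan \cite{source} introduced extent-compatible control barrier functions (Ec-CBFs) for this situation. Their main result, \cite[Theorem 1]{source}, asserts that inputs obeying the Ec-CBF inequality keep the entire body, or \emph{extent}, safe. Their proof has two stages. An unspecified continuity argument first produces a point on the boundary of the safe set that lies strictly inside the body. Such a point is then excluded using regularity of the safe set, an auxiliary differential equation, and the comparison lemma. The first stage needs justification, because the Ec-CBF inequality says nothing at unsafe points, and one must show that no new piece of the body appears there.

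We replace both stages with one minimization. We look at the first time that the function describing the body reaches a slightly negative level on the closure of the unsafe set. At an interior point the spatial derivative gives a contradiction, and at a boundary point the time derivative does. The complete argument is no longer than the original one with its first stage left unproved. It does not use differentiability of the safe function, Lipschitz continuity of the class $\mathcal K$ functions, or continuity of the controller.

Our statement has a compactness hypothesis, (H) below, that is not written in \cite{source}. It holds, for example, for a compact rigid body moving in Euclidean space. No valid case of the original theorem is lost, since (H) follows both from the printed hypotheses and from the conclusion. We also show that, once an evident misprint in \cite{source} is repaired, (H) cannot simply be omitted.\footnote{All statements about \cite{source} refer to its arXiv text. Later published versions have not been examined.}

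The first-contact technique is classical in the theory of differential inequalities and maximum principles \cite{walter}. It is also known that the sign of a barrier's derivative just outside a set suffices for invariance; see \cite[Theorem 2, case 2]{konda} and \cite[Theorem 1]{maghenem}. Recently, Cohen, Ong, Mestres, and Ames \cite[Theorem 1]{cohen} characterized invariance under a compact family of constraints. They assume a constraint qualification and a locally Lipschitz closed loop, and they perturb the dynamics using a partition of unity. Neither assumption is made here, and none of these results is used in our proofs.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:main} proves the safety theorem. Section~\ref{sec:controllers} applies it to the two controllers of \cite{source}. Section~\ref{sec:cases} gives two counterexamples that explain our hypotheses, and Section~\ref{sec:conclusion} concludes.

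\section{Mathematical Background}
\label{sec:background}
Let $\D\subseteq\R^n$ be open. We study the system
\begin{equation}
\label{eq:system}
\dot x=f(x)+g(x)u,\qquad x\in\D,\quad u\in\R^m .
\end{equation}
A \emph{trajectory} is an absolutely continuous curve $x:[0,T]\to\D$ that satisfies \eqref{eq:system} almost everywhere for some input $u(t)$. This includes every solution under a continuous feedback, whether or not solutions are unique. The horizon $T$ is arbitrary, so the results apply throughout the interval of existence.

The \emph{safe set} is $\C=\{y\in\D\mid h(y)\ge0\}$, where $h:\D\to\R$ is continuous. As in \cite{source}, a \emph{class $\mathcal K$} function is a continuous, strictly increasing map $\alpha:\R\to\R$ with $\alpha(0)=0$. In particular, $\alpha(s)<0$ for $s<0$.

\section{Safety of the Extent}
\label{sec:main}

\subsection{Problem Statement}
The body is described by a continuously differentiable function $E:\D\times\D\to\R$, through the sets
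\begin{align*}
\E(x)&=\{y\in\D\mid E(x,y)\le0\},\\
\partial\E(x)&=\{y\in\D\mid E(x,y)=0\}.
\end{align*}

\begin{definition}[Extent Function, after \cite{source}]
\label{def:extent}
We call $E$ an \emph{extent function} if
\begin{enumerate}
\item every $\E(x)$ is nonempty;
\item $\partial E/\partial y\ne0$ wherever $E=0$;
\item for each $\delta>0$ there is $\epsilon>0$ such that $|E(x,y)|\le\epsilon$ implies $\dist(y,\partial\E(x))\le\delta$.
\end{enumerate}
We call $E$ \emph{regular} if it satisfies 2).
\end{definition}

In \cite{source}, condition 3) is printed without the absolute value. In that form it puts every point of $\E(x)$ at distance zero from $\partial\E(x)$, so $E\ge0$ everywhere. A zero of $E$ would then be a minimum, which 2) forbids. Thus every extent is empty, contrary to 1). The version above is the one used in the proof of \cite[Theorem 3]{source}.

Given class $\mathcal K$ functions $\alpha_1$ and $\alpha_2$, put
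\begin{align*}
\dot E(x,y,u)&=\frac{\partial E(x,y)}{\partial x}\,(f(x)+g(x)u),\\
\M(x,y,u)&=\dot E(x,y,u)+\alpha_1(E(x,y))+\alpha_2(h(y)),\\
\U(x)&=\{u\mid \M(x,y,u)\ge0\text{ for all }y\in\C\}.
\end{align*}

\begin{definition}[Ec-CBF \cite{source}]
\label{def:eccbf}
A continuously differentiable $h$ whose gradient is nonzero on $\{h=0\}$ is an \emph{Ec-CBF} if, for some locally Lipschitz choice of $\alpha_1,\alpha_2$, one has $\sup_u\M(x,y,u)\ge0$ whenever $\E(x)\subseteq\C$ and $y\in\C$.
\end{definition}

The assertion of \cite[Theorem 1]{source} is that, for an extent function and an Ec-CBF, every continuous feedback with $u(x)\in\U(x)$ on $\D$ preserves the inclusion $\E(x(t))\subseteq\C$. We record failures of this inclusion in the \emph{violation set}
\[
V=\bigcup_{0\le t\le T}\E(x(t))\setminus\C .
\]

\begin{problem}
Given a trajectory with $\E(x(0))\subseteq\C$ and $u(t)\in\U(x(t))$, determine when $V$ is empty.
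\end{problem}

\subsection{The Safety Theorem}

\begin{thm}
\label{thm:main}
Let $E$ be regular and $h$ continuous. Consider a trajectory with $\E(x(0))\subseteq\C$ and $u(t)\in\U(x(t))$ for almost every $t$. Then $\E(x(t))\subseteq\C$ for all $t\in[0,T]$ if and only if
\begin{equation}
\text{$V$ is contained in a compact subset of $\D$.}\tag{H}
\end{equation}
\end{thm}

\begin{proof}
Safety means $V=\emptyset$, which gives (H). Conversely, assume (H), suppose $V\neq\emptyset$, and write $w(t,y)=E(x(t),y)$. On $V$ we have $h<0$ and $w(0,\cdot)>0$. Hence $h\le0$ and $w(0,\cdot)\ge0$ on the compact set $K=\overline V\subseteq\D$. Some pair $(t,y)$ has $h(y)<0$ and $w(t,y)\le0$, and by regularity a small shift of $y$ makes both inequalities strict. So the minimum $\mu$ of $w$ on $[0,T]\times K$ is negative.

The values of $w$ at the points of $[0,T]\times K$ where $\partial w/\partial y=0$ form a compact set, which omits $0$ by regularity. Choose $c\in(\mu,0)$ outside this set. Let $t_0>0$ be the first time at which the continuous function $t\mapsto\min_K w(t,\cdot)$ falls to $c$, and let $y_0\in K$ attain that minimum.

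If $h(y_0)<0$, then a neighborhood of $y_0$ lies in $V$, because $w(t_0,y_0)<0$. The minimum is therefore interior, so $\partial w/\partial y=0$ at $(t_0,y_0)$. This contradicts the choice of $c$.

If $h(y_0)=0$, then $u(t)\in\U(x(t))$ gives
\[
\frac{\partial w}{\partial t}(t,y_0)\ge-\alpha_1(w(t,y_0))>0
\]
for almost every $t$ near $t_0$. Hence $w(t,y_0)<c$ just before $t_0$. This contradicts the choice of $t_0$.
\end{proof}

\begin{rmk}[Checking (H)]
No knowledge of the controller is normally needed to check (H). It holds if $\{h\le0\}$ is compact. It also holds if $\D=\R^n$ and $\E(x)$ lies in a ball about $x$ of locally bounded radius. The proof is unchanged if $y$ ranges over a separate open workspace, with (H) read in that workspace. This covers compact rigid bodies in the plane, such as the superellipse and the ellipse in the case studies of \cite{source}. Finally, the printed hypotheses of \cite{source} force empty extents and hence (H). So Theorem~\ref{thm:main} contains the printed statement, although that statement is vacuous.
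\end{rmk}

\begin{rmk}[What the controller must supply]
\label{rmk:local}
The level $c$ can be taken arbitrarily close to $0$. Hence the condition $u(t)\in\U(x(t))$ may be replaced by the following one: for some $\epsilon>0$ and almost every $t$, we have $\dot E(x(t),y,u(t))>0$ at all $y$ with $h(y)=0$ and $-\epsilon<E(x(t),y)<0$.
\end{rmk}

For an unbounded body, such as a half-space, (H) may not be evident in advance. If the body is connected, the two-stage argument of \cite{source} can be completed instead. We record this as a complement; nothing else depends on it.

\begin{prop}
In the setting of Theorem~\ref{thm:main}, let $h$ be continuously differentiable with nonzero gradient on $\{h=0\}$. If every $\E(x(t))$ is nonempty and connected, then $V=\emptyset$.
\end{prop}

\begin{proof}
A zero $y$ of $h$ is a limit of unsafe points, so $w(0,y)\ge0$. The function $w(\cdot,y)$ increases on every interval where it is negative, so it never becomes negative. Thus $h$ has no zero in $N_t=\{y\mid w(t,y)<0\}$.

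By regularity, $\E(x(t))$ is a connected manifold with boundary whose interior is $N_t$. So $N_t$ is nonempty, connected, and dense in $\E(x(t))$, and $h$ has a single sign on it. This sign is locally constant in $t$, because a point of $N_t$ belongs to $N_s$ for $s$ near $t$. It is positive at $t=0$, hence at all times. By density, $h\ge0$ on $\E(x(t))$.
\end{proof}

\section{Optimization Based Controllers}
\label{sec:controllers}
The two controllers of \cite{source} select the point of a tractable constraint set that is nearest to a nominal input $k(x)$. The safety proofs given there invoke a continuity theorem for parametric optimization. Theorem~\ref{thm:main} removes that step, since it applies to any trajectory whose inputs are feasible. We make no claim about continuity of the minimizers or existence of closed-loop solutions.

\subsection{Sum-of-Squares Constraints}

\begin{cor}
Let $E$ be regular, and let a trajectory satisfy $\E(x(0))\subseteq\C$ and {\rm(H)}. Suppose that for almost every $t$ there are sum-of-squares polynomials $s,\sigma$ with
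\[
\M(x(t),y,u(t))=s(y)h(y)+\sigma(y)\quad\text{for all }y\in\D .
\]
Then $\E(x(t))\subseteq\C$ on $[0,T]$.
\end{cor}

\begin{proof}
The right side is nonnegative on $\C$, so $u(t)\in\U(x(t))$ and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Sampled Constraints}
Fix positive constants $A,B,M,\gamma,\tau$. For each $x$, choose a finite set $\partial\E_\tau(x)\subseteq\partial\E(x)$ that comes within $\tau/2$ of every point of $\partial\E(x)$. Let $\widehat\U(x)$ consist of the inputs with $\|u\|\le M$ and
\begin{equation}
\label{eq:sampled}
\dot E(x,y^*,u)+\gamma h(y^*)\ge(B+\gamma A)\tau
\end{equation}
for all $y^*\in\partial\E_\tau(x)$.

\begin{cor}
\label{cor:sampled}
Let $E$ be an extent function. Suppose that $h$ is $A$-Lipschitz and that $\dot E(x,\cdot,u)$ is $B$-Lipschitz for all $x\in\D$ and $\|u\|\le M$. If a trajectory satisfies $\E(x(0))\subseteq\C$, {\rm(H)}, and $u(t)\in\widehat\U(x(t))$ for almost every $t$, then $\E(x(t))\subseteq\C$ on $[0,T]$.
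\end{cor}

\begin{proof}
We use the estimate from the proof of \cite[Theorem 3]{source}. Take $\epsilon$ from condition 3) with $\delta=\tau/4$. If $h(y)=0$ and $|E(x,y)|\le\epsilon$, then some sample $y^*$ lies within $3\tau/4$ of $y$. For $u\in\widehat\U(x)$ it follows that
\begin{align*}
\dot E(x,y,u)&\ge\dot E(x,y^*,u)+\gamma h(y^*)-\tfrac34(B+\gamma A)\tau\\
&\ge\tfrac14(B+\gamma A)\tau>0 .
\end{align*}
Now apply Theorem~\ref{thm:main} in the form of Remark~\ref{rmk:local}.
\end{proof}

The proof and the example in \cite{source} also treat $A$ and $B$ as Lipschitz constants. The statement of \cite[Theorem 3]{source}, however, only asks that $B$ bound $|\dot E|$. The second case study shows that this is not enough.

\section{Case Studies}
\label{sec:cases}
Both examples use the scalar system $\dot x=u$. To verify condition 3), we use the inequality
\begin{equation}
\label{eq:roots}
|(s-p)(s-q)|\ge\tfrac12|p-q|\dist(s,\{p,q\}).
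\end{equation}
It holds because the larger of $|s-p|$ and $|s-q|$ is at least $|p-q|/2$.

\subsection{Case Study 1: Hypothesis (H) Cannot Be Omitted}
Take $\D=\R$, $h(y)=2-y$, and
\begin{gather*}
E(x,y)=(y^2-1)\,P(a(x)y),\\
P(s)=(1-s)(2-s),\qquad a(x)=\tfrac1{10}\sin^2x .
\end{gather*}
Then $0\le a\le\frac1{10}$ and $|a'|\le\frac1{10}$. The extent is $[-1,1]$ when $a=0$, and $[-1,1]\cup[1/a,2/a]$ otherwise. All zeros in $y$ are simple, so 1) and 2) hold.

If $ay\le\frac12$, then $P(ay)\ge\frac34$, and \eqref{eq:roots} gives $|E|\ge\frac34\dist(y,\{-1,1\})$. If $ay>\frac12$, then $y>5$ and $y^2-1>y>1/(2a)$, and \eqref{eq:roots} gives $|E|\ge\frac14\dist(y,\{1/a,2/a\})$. So 3) holds with $\epsilon=\delta/4$.

With $\alpha_1(s)=s$ and $\alpha_2(s)=Ls^5$, we have
\[
\M(x,y,1)=(y^2-1)\bigl(P(ay)+a'yP'(ay)\bigr)+L(2-y)^5 .
\]
For $1\le y\le2$ the first term is nonnegative, since $P(ay)>1$ and $|a'yP'(ay)|\le0.6$. That term is also a polynomial in $y$ of degree at most four, with coefficients bounded uniformly in $x$. For $y\le1$ we have $2-y\ge\max\{1,|y|\}$, so the second term dominates it once $L$ is large. Thus $1\in\U(x)$ for every $x$, and $h$ is an Ec-CBF.

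The constant feedback $u\equiv1$ gives the trajectory $x(t)=t$. Its initial extent $[-1,1]$ lies strictly inside $\C$. Yet for $0<t<\pi$ the extent contains the unsafe interval $[1/a(t),2/a(t)]$, which has arrived from infinity. So \cite[Theorem 1]{source} fails under Definition~\ref{def:extent}, even when each individual extent is compact. Since $E(x,2)>0$ for all $x$, the step that breaks is the continuity argument.

\subsection{Case Study 2: The Constant in the Sampled Constraint}
Let $r=1/100$, $\D=(-8r,8r)$, $h(y)=-y$, and
\[
E(x,y)=(y-x/2)^2-r^2 .
\]
By \eqref{eq:roots}, this is an extent function. All extents lie in $[-5r,5r]$, so (H) holds. Moreover, $h$ is an Ec-CBF with $\alpha_1(s)=\alpha_2(s)=s$. Indeed, $\sup_u\M=\infty$ unless $y=x/2$, and at that point $\E(x)\subseteq\C$ gives $\M\ge r-r^2>0$.

Take $A=M=1$, $\gamma=1/20$, $\tau=4r$, and $B=12r$. This $B$ bounds $|\dot E|$ for $|u|\le1$. Either endpoint $y^*=x/2\mp r$ is by itself an admissible sample set, and \eqref{eq:sampled} becomes
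\[
\pm u\ge0.68+\frac{y^*}{20r}.
\]
The right side lies in $(0.43,0.93)$, so the constraint is feasible at every state.

Sample the left endpoint and let $k\equiv1$. The controller returns $u\equiv1$, which carries the safe extent $[-3r,-r]$ to the unsafe extent $[-r,r]$. Hence a bound on $|\dot E|$ cannot replace the Lipschitz bound in Corollary~\ref{cor:sampled}. If the right endpoint is sampled instead for $x>0$, the controller jumps from $1$ to below $-0.43$ at $x=0$. So the continuity assertion of \cite[Theorem 3]{source} also needs further hypotheses.

\section{Concluding Remarks}
\label{sec:conclusion}
For a regular extent that starts safe, the Ec-CBF inequality guarantees safety exactly when the compactness condition (H) holds. One first-contact argument proves this: regularity excludes a contact inside the unsafe set, and the barrier inequality excludes a contact on its boundary. Under (H), the same argument covers the sum-of-squares constraint and the sampled constraint with Lipschitz constants, without any continuity of the input.

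\begin{thebibliography}{9}
\bibitem{ames}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, pp.~3861--3876, 2017.

\bibitem{source}
M.~Srinivasan, M.~Abate, G.~Nilsson, and S.~Coogan, ``Extent-compatible control barrier functions,'' arXiv:2001.07210, 2020.

\bibitem{walter}
W.~Walter, \emph{Differential and Integral Inequalities}. Springer, 1970.

\bibitem{konda}
R.~Konda, A.~D. Ames, and S.~Coogan, ``Characterizing safety: Minimal control barrier functions from scalar comparison systems,'' arXiv:1908.09323, 2019.

\bibitem{maghenem}
M.~Maghenem and R.~G. Sanfelice, ``Sufficient conditions for forward invariance and contractivity in hybrid inclusions using barrier functions,'' arXiv:1908.03980, 2019.

\bibitem{cohen}
M.~H. Cohen, P.~Ong, P.~Mestres, and A.~D. Ames, ``Safety filtering with an infinite number of constraints,'' arXiv:2604.15477, 2026.
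\end{thebibliography}

\end{document}
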